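# Decentralized Adaptive Supplementary Control of Current-Limited GFLCs: Global Dissipativity on Stable Linear Networks under a Susceptance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-following converters (GFLCs) in weak grids are prone to subsynchronous oscillations (SSOs). Ameli, Karunaratne, Chaudhuri and Lagoa proved dissipativity for an adaptive supplementary damping control. Their theorem covers one converter without a current limit, treats the grid current as an external signal, and assumes that a design program is feasible. This paper certifies the interconnected system. Any number of GFLCs, with phase-locked loops, PI voltage loops, hard current limits and ideal inner current loops, feed an unknown stable linear network. Each runs a new closed-form supplementary law that uses local signals and a nominal-frequency clock. Let $\mu$ be the least eigenvalue of the network's inductive susceptance matrix after the converters' normalized reactive power ceilings are subtracted. Suppose that $\mu>0$ and that a load flow solution exists strictly within the current limits and the ceilings. Then the closed loop is globally $\gamma$-dissipative, from the grid's Norton current to the terminal voltages, for every $\gamma>1/\mu$. For reciprocal inductive networks and ceilings within the converter ratings, this is sharp: without being given the Thevenin voltages, even a centralized controller that knows the network cannot achieve $\gamma\mu<1$ at all such operating points. No settling time is guaranteed, and no simulations are reported.

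## I. Introduction

A GFLC computes its current from the voltage at its point of interconnection (POI). In a weak grid that voltage depends strongly on the current, and the resulting loop can produce SSOs. Supplementary control is an attractive remedy because it modulates the power references and leaves the installed (legacy) controllers in place. This paper asks what such a control can guarantee for large disturbances when the network is unknown and the current is limited.

### A. Literature Review

*(i) Supplementary control.* Ameli et al. [1] modulate active power with an adaptive gain. Their main theorem gives dissipativity of a voltage error model, provided that a matrix inequality program, built from bounds on the POI capacitance, is feasible. They leave multiple converters and current limits as open problems. Later work designs decentralized supplementary controllers from linearized models [2], [3].

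*(ii) Decentralized certificates.* Frequency-domain tests certify small-signal stability of converter networks [4], [5]. Reference [5] also gives nonlinear conditions for grid-forming converters (GFCs).

*(iii) Large-signal results.* Qu et al. [6] estimate regions of attraction for mixed GFLC and GFC systems on algebraic networks. Zhou and Gu [7] do so for current-limited GFCs on lossless algebraic networks. For one GFC on an unknown line, Rathnayake and Geng [8] prove practical voltage regulation without a current limiter and boundedness with one. Streitmatter et al. [9] generate safe current references online and prove that a Nash equilibrium exists in multi-converter networks.

### B. Gaps in Literature

Table I compares the certificates. I know of no earlier global certificate for several current-limited GFLCs on a dynamic network, and of no matching lower bound on the gain.

**Table I. Scope of the certificates**

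| Work | Several converters | Line dynamics | Current limit | Guarantee |
|---|---|---|---|---|
| [1] | no | no | no | dissipativity, if a program is feasible |
| [2]–[4] | yes | yes | no | small-signal |
| [6] | yes | no | no | regional |
| [7] (GFC) | yes | no | yes | regional |
| [8] (GFC) | no | yes | yes | boundedness when limited |
| This paper | yes | yes | yes | global dissipativity, if $\mu>0$ and an admissible operating point exists |

### C. Contributions of This Work

The results assume ideal inner current loops and a stable linear network.

(a) Theorem 1 treats both problems left open in [1]. If $\mu>0$ and an admissible operating point exists, one decentralized law is globally $\gamma$-dissipative for every $\gamma>1/\mu$. It needs no network data or design program, and it allows any positive legacy gains.

(b) Theorem 2 shows that the condition $\mu>0$ and the value $1/\mu$ are sharp, in the worst case over operating points. It assumes a reciprocal inductive network and ceilings within the ratings.

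(c) Proposition 1 shows that a certificate which treats the grid current as external can hold while the grid-connected converter is unstable. Proposition 2 shows that the new law stays exactly inactive during small transients of an exponentially stable legacy system.

The design borrows several ideas:

- projected dynamics [10] and low-gain projected integral control [11];
- monotone operators for power flow [12];
- the quarter-turn rotation used by virtual oscillators [13] and by reactive current limiters [7];
- adaptive low gains [14] and the AdaGrad argument on a bounded set [15];
- saturated forwarding [16].

What is new is the monotone description of a voltage-regulating converter in Lemma 1, the law built on it, and the matching bounds.

## II. Notations and Preambles

Bold letters denote vectors, $z^*$ is the conjugate of $z$, and $\langle z,z'\rangle=\operatorname{Re}(z^*z')$. The space $\mathcal L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$.

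The map $\operatorname{sat}_I$ is the projection onto the disc $|z|\le I$. It is nonexpansive, and

$$\langle z-\operatorname{sat}_I z,\;z'-\operatorname{sat}_I z\rangle\le0\qquad\text{whenever }|z'|\le I. \tag{1}$$

**Definition 1.** A closed loop with input $\mathbf w$ and output $\mathbf v$ is *$\gamma$-dissipative about $\mathbf v_0$* if there is a finite function $W\ge0$ of its state such that every solution satisfies

$$W(t)-W(0)\le\int_0^t\left(\gamma^2\|\mathbf w\|^2-\|\mathbf v-\mathbf v_0\|^2\right)ds\qquad\text{for all }t\ge0. \tag{2}$$

As in [1], $W$ may depend on the unknown parameters.

## III. Modeling of Grids with GFLCs

Voltages and currents are space phasors in a frame rotating at the nominal frequency $\omega_s$. The factor $3/2$ is absorbed in the per-unit system. Every converter quantity carries an index $k=1,\dots,N$, which is usually omitted.

### A. GFLC and its Controls

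A converter has POI voltage $v$, active power set-point $p_{ref}$, voltage set-point $V>0$ and current limit $I>0$. With $v_d+jv_q=e^{-j\delta}v$, its phase-locked loop (PLL) and voltage loop are

$$\dot\delta=k_pv_q+\varpi,\qquad\dot\varpi=k_iv_q, \tag{3}$$

$$\dot v_f=\beta(|v|-v_f),\qquad\dot v_{fi}=v_f-V,\qquad q_{ref}=-k_{p,v}(v_f-V)-k_{i,v}v_{fi}. \tag{4}$$

All gains are positive. As in the design model of [1], the inner current loop and the measurements are ideal, and the dc side is not modeled. The injected current is

$$i=e^{j\delta}\operatorname{sat}_I\!\left(\frac{p_{ref}+\tilde p-j(q_{ref}+\tilde q)}{v_m}\right),\qquad v_m=\max\{v_d,v_{\min}\}. \tag{5}$$

Here $\tilde p$ and $\tilde q$ are the supplementary inputs. The floor $v_{\min}\in(0,V)$ keeps the division defined.

### B. Network and Loads

The grid is represented by its dynamic Thevenin equivalent

$$\dot{\mathbf x}=A\mathbf x+B\mathbf i,\qquad\mathbf v=C\mathbf x+\mathbf v_g(t). \tag{6}$$

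The matrices are complex and unknown, and $\mathbf v_g$ is the vector of open-circuit voltages. It is assumed throughout that $A$ is Hurwitz and that $Z=-CA^{-1}B$ is invertible. The model describes balanced RLC networks with stiff sources, impedance loads, POI capacitors and damped natural modes. It does not describe nonlinear machine dynamics.

Put

$$Y=Z^{-1},\qquad L=\tfrac12\left(jY+(jY)^H\right),\qquad\mathbf v_g(t)=\mathbf v_{g0}+Z\mathbf w(t),$$

where $\mathbf v_{g0}$ is an unknown constant. The disturbance $\mathbf w\in\mathcal L_{2e}$ is thus the deviation of the Norton current.

The network is *reciprocal* if $Y=Y^\top$. In that case $Y=Y_R-jL$ with $Y_R$ and $L$ real and symmetric. It is *inductive* if $L\succ0$.

## IV. Decentralized Adaptive Supplementary Control

### A. Problem Formulation

The circuit of [1] has $N=1$, a capacitor $c_g$ at the POI, and a line $(r_g,l_g)$ to a stiff source. Its control is

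$$\tilde p=-k_s|v|\,(|v|-V),\qquad\tilde q=0,$$

where $k_s>0$ is adapted at a rate quadratic in the errors. The certificate in [1] concerns (4) together with

$$c_g\dot{\tilde v}_n=-k_s\tilde v_n-k_{p,v}\eta-\tilde w,\qquad\tilde v_n=|v|-V. \tag{7}$$

Here $\eta$ is the normalized PI output error, and $\tilde w$ is a grid current deviation that is treated as external.

**Proposition 1.** *Fix $k_s$. If $k_s\ge k_{i,v}/\beta$, then (4), (7) is exponentially stable, and hence has finite gain, for every $c_g>0$. However, suppose that*

$$\frac{p_{ref}}{V^2}>\frac{r_g}{r_g^2+\omega_s^2l_g^2}.$$

*Then each unsaturated, phase-locked equilibrium of the grid-connected converter is unstable for all sufficiently large $k_s$.*

This contradicts neither the theorem nor the simulations of [1]. It shows that the network must be part of the certificate.

To this end, give each converter a reactive power ceiling $\bar q>0$, and set

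$$G=p_{ref}/V^2,\qquad b=\bar q/V^2,\qquad\mu=\lambda_{\min}\big(L-\operatorname{diag}(b_k)\big). \tag{8}$$

The condition $\mu>0$ says that a generalized short circuit ratio [17] exceeds one, with the ceilings in place of the rated powers.

**Definition 2.** A pair $(\mathbf v_0,\mathbf i_0)$ with $\mathbf v_0=\mathbf v_{g0}+Z\mathbf i_0$ is an *admissible operating point* if, at every converter,

$$|v_0|=V,\qquad v_0i_0^*=p_{ref}+jq_0,\qquad|i_0|<I,\qquad q_0<\bar q .$$

With the choice $\bar q=(V^2I^2-p_{ref}^2)^{1/2}$, the last inequality follows from the current limit. The controller knows neither $q_0$ nor the phase of $v_0$. The errors of the voltage loop are

$$\tilde v_f=v_f-V,\qquad\tilde v_{fi}=v_{fi}+q_0/k_{i,v},\qquad\eta=\tilde v_f+(k_{i,v}/k_{p,v})\,\tilde v_{fi}.$$

The objective is to obtain (2) for the whole system (3)–(6), with the smallest possible $\gamma$, using local inputs $\tilde p,\tilde q$ that vanish at the operating point.

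### B. Controller Design

Define

$$F(\zeta)=\frac{\zeta}{\Lambda(\zeta)-jG},\qquad\Lambda(\zeta)=\sqrt{\max\{b^2,\ |\zeta|^2/V^2-G^2\}}. \tag{9}$$

**Lemma 1.** *One has $|F(\zeta)|\le V$, with equality if $\Lambda(\zeta)>b$. For all $\zeta$ and $\zeta'$,*

$$\langle F(\zeta)-F(\zeta'),\,\zeta-\zeta'\rangle\ge b\,|F(\zeta)-F(\zeta')|^2. \tag{10}$$

*In particular, $F$ is $1/b$-Lipschitz. At an admissible operating point, $\zeta_0=2bv_0-ji_0$ satisfies $\Lambda(\zeta_0)>b$ and $F(\zeta_0)=v_0$.*

Choose any $\rho>0$ and any $0<\tau_0<\tau_1<\tau_2$. Let $\sigma:\mathbb R\to[0,1]$ be Lipschitz, with $\sigma(\tau)=0$ for $\tau\le\tau_1$ and $\sigma(\tau)=1$ for $\tau\ge\tau_2$.

The controller has two states: a current estimate $a$ with $|a|\le I$, and a time constant $\tau\ge\tau_0$. It computes

$$\hat v=F(2bv-ja),\qquad y=q_{ref}-\operatorname{Im}(va^*),\qquad\nu=\rho\operatorname{sat}_1(y)/\tau^2, \tag{11}$$

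$$f=(1+\nu)\hat v-v,\qquad h=\operatorname{sat}_I(a-jbf)-a,\qquad\tau\dot a=h. \tag{12}$$

The control law is

$$\tilde p-j\tilde q=\sigma(\tau)\left[v_me^{-j\delta}a-(p_{ref}-jq_{ref})\right], \tag{13}$$

and the adaptation law is

$$\dot\tau=\frac{|h|^2+|i-a|^2}{8I^2}+\nu^2. \tag{14}$$

The parts have the following roles.

- If $\hat v=v$, then $a=\big(G-j(2b-\Lambda)\big)v$. So $\hat v-v$ measures the distance from delivering $p_{ref}$ at voltage $V$, subject to the ceiling.
- The term $\nu$ steers the legacy integrator to its correct value.
- The time constant grows only while there is a mismatch. The supplementary inputs are zero for $\tau\le\tau_1$, and they give $i=a$ for $\tau\ge\tau_2$.

The law is invariant under a constant rotation of the frame. Each converter therefore needs a clock at $\omega_s$, but no common phase reference.

**Theorem 1.** *Assume that $\mu>0$ and that $(\mathbf v_0,\mathbf i_0)$ is an admissible operating point. The closed loop (3)–(6), (11)–(14) has the following properties, for all initial states with $|a_k|\le I_k$ and $\tau_k\ge\tau_{0,k}$.*

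*(a) For each $\mathbf w\in\mathcal L_{2e}$ there is a unique solution on $[0,\infty)$, and $|i_k|\le I_k$ at all times.*

*(b) The closed loop is $\gamma$-dissipative about $\mathbf v_0$ for every $\gamma>1/\mu$.*

*(c) Let $\mathbf w\in\mathcal L_2$. Then each $\tau_k$ has a finite limit. The signals $\eta_k$ and $\tilde v_{fi,k}$ lie in $\mathcal L_2$ and tend to zero. Also $\varpi_k\to0$, and $\delta_k-\arg v_{0,k}\to n_k\pi$ for an integer $n_k$.*

*(d) If in addition $\mathbf w(t)\to0$, then $\mathbf v\to\mathbf v_0$ and $\mathbf i\to\mathbf i_0$. Moreover, $\tilde p_k,\tilde q_k\to0$ whenever $n_k$ is even.*

The controller does not depend on $\gamma$. Odd values of $n_k$ correspond to the anti-phase saddle point of the legacy PLL.

**Theorem 2.** *Let the network be reciprocal and inductive, and let $p_{ref,k}^2+\bar q_k^2\le V_k^2I_k^2$ for all $k$. Let $\gamma>0$ satisfy $\gamma\mu<1$, which is automatic if $\mu\le0$. Then there are two Thevenin voltages $\mathbf v_{g0}^\pm$, with admissible operating points $(\mathbf v_0^\pm,\mathbf i_0^\pm)$, such that no single controller is $\gamma$-dissipative about $\mathbf v_0^+$ for $\mathbf v_{g0}^+$ and about $\mathbf v_0^-$ for $\mathbf v_{g0}^-$. This covers every causal controller with forward-complete closed loop, including centralized ones that know $A$, $B$ and $C$.*

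For these networks, a gain that is uniform over admissible operating points therefore exists exactly when $\mu>0$. Its infimum is $1/\mu$, and decentralization and ignorance of the network do not increase it.

Persistent disturbances can make $\tau$ grow without bound, and the grid frequency can drift. Given a prior bound, both effects can be handled.

**Corollary 1.** *Under the assumptions of Theorem 1, fix $\gamma>1/\mu$. There is a number $T$, depending on $\gamma$, the system and the operating point, with the following property. Restrict each $\tau_k$ to $[\tau_{0,k},\bar\tau]$, where $\bar\tau\ge T$, by stopping (14) at $\bar\tau$. Let*

$$\mathbf v_g=e^{j\theta}(\mathbf v_{g0}+Z\mathbf w),\qquad\dot\theta=\Omega\in\mathcal L_{2e}.$$

*Then, for some constant $K_\Omega$ and some $W\ge0$ defined in the frame rotated by $\theta$,*

$$\dot W\le\gamma^2\|\mathbf w\|^2+K_\Omega\Omega^2-\|e^{-j\theta}\mathbf v-\mathbf v_0\|^2 .$$

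The next result shows that nominal performance is preserved.

**Proposition 2.** *Suppose that the legacy system, with $\tilde p=\tilde q=0$, is locally exponentially stable at an admissible operating point with its PLLs in phase. Let $\mathbf w=0$ and $\tau_k(0)=\tau_{0,k}$. If the legacy state and $\mathbf a(0)$ are close enough to their operating values, then $\tilde p_k=\tilde q_k=0$ for all $t$ and all $k$.*

All proofs are in the Appendix.

**Remark 1.** Theorem 1 uses a different law and a different disturbance input from [1], so it does not contain that theorem as a special case. The output in [1] is $(\tilde v_n,\eta,\tilde v_{fi})$. Part (b) covers $\tilde v_n$, since $|\tilde v_n|\le|v-v_0|$, and it also covers the voltage phase.

Under a current limit, no controller has a global finite gain to $\eta$ or $\tilde v_{fi}$. Indeed, a large constant $\mathbf w$ eventually keeps $|v|\ge V+1$ for every permitted current, and both signals then grow at least linearly. Part (c) takes the place of such a bound.

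**Remark 2.** The guarantee has a cost. Unlike [1], the law modulates both powers, and the modulation need not be small during a transient. Once $\tau\ge\tau_2$, the legacy voltage loop acts only through $\nu$. A large $\tau$ means a slow response, and $W(0)$ may be large.

## V. Case Study

This section evaluates the theorems in closed form for the circuit of [1]. There,

$$Y_R=\frac{r_g}{r_g^2+\omega_s^2l_g^2},\qquad L=\frac{\omega_sl_g}{r_g^2+\omega_s^2l_g^2}-\omega_sc_g .$$

The load flow equation is

$$(p_{ref}-Y_RV^2)^2+(LV^2-q_0)^2=V^2|Yv_{g0}|^2,$$

and the slope of the power–angle curve is $LV^2-q_0$.

Suppose that $L>0$. Every operating point with positive slope and $|i_0|<I$ is then covered by Theorem 1, with any ceiling satisfying $\max\{q_0,0\}<\bar q<LV^2$. No further restriction on the grid strength is needed.

The data of [1] are $r_g=0.0140$, $\omega_sl_g=0.1402$, $\omega_sc_g=0.0963$ and $p_{ref}=7$ pu, with a 1 pu source. Take $V=1$ and $I=1.15\times7=8.05$ pu. Then $Y_R\approx0.705$, $L\approx6.966$ and $q_0\approx3.69$.

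The ceiling $\bar q=(I^2-p_{ref}^2)^{1/2}\approx3.975$ makes this operating point admissible and gives $\mu\approx2.99$. The best uniform gain is therefore about $0.334$. Since $p_{ref}>Y_R$, the same circuit also satisfies the hypothesis of Proposition 1.

## VI. Conclusions and Future Work

On a stable linear network with $\mu>0$ and an admissible operating point, a decentralized supplementary law makes current-limited GFLCs with ideal inner loops globally $\gamma$-dissipative for every $\gamma>1/\mu$. For reciprocal inductive networks and ceilings within the ratings, neither the condition nor the bound can be improved uniformly over operating points.

Inner-loop and dc-side dynamics, synchronous machines and a prescribed settling time remain open. Electromagnetic transient simulations are needed to choose $\rho$, $\tau_0$, $\tau_1$ and $\tau_2$ in practice.

## Appendix

### A. Proof of Lemma 1

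The first claim follows from $\Lambda^2+G^2=\max\{b^2+G^2,\,|\zeta|^2/V^2\}$.

Write $z=F(\zeta)$ and $z'=F(\zeta')$, with corresponding values $\Lambda$ and $\Lambda'$. Since $\zeta=(b-jG)z+(\Lambda-b)z$,

$$\langle z-z',\zeta-\zeta'\rangle=b|z-z'|^2+(\Lambda-b)\langle z-z',z\rangle+(\Lambda'-b)\langle z'-z,z'\rangle .$$

Either $\Lambda=b$, or $|z|=V\ge|z'|$. In both cases the second term is nonnegative. The same holds for the third term, which proves (10). The Lipschitz bound follows by Cauchy–Schwarz.

Finally, $i_0=(G-jq_0/V^2)v_0$. Hence $\zeta_0=(\Lambda_0-jG)v_0$ with $\Lambda_0=2b-q_0/V^2>b$. It follows that $\Lambda(\zeta_0)=\Lambda_0$ and $F(\zeta_0)=v_0$. ∎

### B. Proof of Theorem 1

Write

$$\tilde v=v-v_0,\qquad\tilde a=a-i_0,\qquad d=i-a,\qquad u=v_0/V,$$

$$E_k^2=|\tilde v_k|^2+|\tilde a_k|^2+\tilde v_{f,k}^2,\qquad E^2=\sum_kE_k^2 .$$

The letter $c$ denotes positive constants that depend only on the system, the design parameters and the operating point. Sums run over the converters. Differential inequalities hold almost everywhere.

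**Step 0: existence.** The right-hand side of the closed loop is locally Lipschitz in the state. On compact sets, its size and its Lipschitz constant are bounded by a multiple of $1+\|\mathbf v_g(t)\|$, which is locally integrable. So unique Carathéodory solutions exist locally.

The time constant is nondecreasing, and

$$\tau\tfrac{d}{dt}|a|^2=2\langle a,h\rangle\le2|a|(I-|a|).$$

Thus $|a|\le I$ is invariant. The bound $|i|\le I$ holds by (5). Consequently $h$, $\nu$ and $\dot\tau$ are bounded, and (3), (4) and (6) cannot escape in finite time. This proves (a).

By (5) and (13), $d=0$ whenever $\tau\ge\tau_2$. Nonexpansiveness of $\operatorname{sat}_I$ and Lemma 1 give

$$|h|\le b|f|,\qquad|\hat v-v_0|\le2|\tilde v|+|\tilde a|/b,\qquad|f|\le3|\tilde v|+|\tilde a|/b+V|\nu|. \tag{15}$$

**Step 1: the current estimate.** Apply (10) to $2bv-ja$ and $\zeta_0$. This gives

$$\langle\hat v-v_0,\,j\tilde a\rangle\le2b\langle\hat v-v_0,\tilde v\rangle-b|\hat v-v_0|^2=b|\tilde v|^2-b|\hat v-v|^2 .$$

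Since $f=(\hat v-v_0)-\tilde v+\nu\hat v$,

$$\langle f,j\tilde a\rangle\le b|\tilde v|^2-\langle\tilde v,j\tilde a\rangle-b|\hat v-v|^2+V|\nu||\tilde a| .$$

Next, (1) with $z=a-jbf$ and $z'=i_0$ reads $\langle jbf+h,\tilde a+h\rangle\le0$. Therefore

$$\langle h,\tilde a\rangle/b\le\langle f,j\tilde a\rangle+|f||h|-|h|^2/b .$$

Young's inequality gives $|f||h|\le b|\hat v-v|^2+bV^2\nu^2+|h|^2/(2b)$. Combining the last three bounds,

$$\frac{\langle h,\tilde a\rangle}{b}\le b|\tilde v|^2-\langle\tilde v,j\tilde a\rangle+V|\nu||\tilde a|+bV^2\nu^2-\frac{|h|^2}{2b}. \tag{16}$$

The current limit gives $|\tilde a|\le2I$. Hence, by (14),

$$\frac{\dot\tau|\tilde a|^2}{2b}\le\frac{|h|^2+|d|^2}{4b}+\frac{2I^2}{b}\nu^2. \tag{17}$$

Thus the cost of adaptation uses only half of the negative term in (16).

**Step 2: the network.** Let $\boldsymbol\xi=\mathbf x+A^{-1}B\mathbf a$. From (6),

$$\dot{\boldsymbol\xi}=A\boldsymbol\xi+B\mathbf d+A^{-1}B\dot{\mathbf a},\qquad\tilde{\mathbf a}=Y\tilde{\mathbf v}-\mathbf w-YC\boldsymbol\xi. \tag{18}$$

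By the second identity and (8),

$$\sum\big(b|\tilde v|^2-\langle\tilde v,j\tilde a\rangle\big)\le-\mu\|\tilde{\mathbf v}\|^2+\|\tilde{\mathbf v}\|\big(\|\mathbf w\|+c\|\boldsymbol\xi\|\big).$$

Also $\|\tilde{\mathbf v}\|\|\mathbf w\|\le\frac\mu2\|\tilde{\mathbf v}\|^2+\frac1{2\mu}\|\mathbf w\|^2$. So for $W_1=\sum\tau|\tilde a|^2/(2b)$, the bounds (16) and (17) yield

$$\dot W_1\le-\frac\mu2\|\tilde{\mathbf v}\|^2+\frac{\|\mathbf w\|^2}{2\mu}+cE\big(\|\boldsymbol\xi\|+\|\boldsymbol\nu\|\big)+\sum\Big[c(\nu^2+|d|^2)-\frac{|h|^2}{4b}\Big]. \tag{19}$$

Let $P\succ0$ solve $A^HP+PA=-2\,\mathrm{Id}$, and put $W_2=\boldsymbol\xi^HP\boldsymbol\xi$. The first identity in (18) gives

$$\dot W_2\le-\|\boldsymbol\xi\|^2+c\sum\big(|d|^2+|h|^2/\tau^2\big). \tag{20}$$

For $W_3=\sum\tilde v_f^2/\beta$, equation (4) gives $\dot W_3\le\sum(|\tilde v|^2-\tilde v_f^2)$. Bounding $\tilde{\mathbf a}$ by (18), we obtain

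$$\dot W_3\le-E^2+c\big(\|\tilde{\mathbf v}\|^2+\|\mathbf w\|^2+\|\boldsymbol\xi\|^2\big). \tag{21}$$

**Step 3: the legacy integrator.** Define

$$R=|v|-V-V\nu+\langle u,jh\rangle/b,$$

regarded as a function of $(\tilde v,\tilde a,\nu)$. We claim that, globally,

$$|R|\le c\,(|\tilde v|^2+|\tilde a|^2+\nu^2). \tag{22}$$

By admissibility and continuity, there is a ball about $(\tilde v,\tilde a,\nu)=0$ on which $|a-jbf|<I$ and $\Lambda>b$. On this ball $jh=bf$ and $|\hat v|=V$. Therefore

$$R=\big(|v|-\langle u,v\rangle\big)+(1+\nu)\big(\langle u,\hat v\rangle-V\big)=\frac{\langle ju,\tilde v\rangle^2}{|v|+\langle u,v\rangle}-(1+\nu)\frac{|\hat v-v_0|^2}{2V}.$$

Together with (15), this proves (22) on a sufficiently small ball. Outside that ball, (15) bounds $|R|$ linearly in $(\tilde v,\tilde a,\nu)$, and the linear bound is at most a constant times the quadratic one. This proves the claim.

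Now put

$$\chi=\tilde v_{fi}+\tilde v_f/\beta+\tau\langle u,j\tilde a\rangle/b .$$

By (4) and (12), $\dot\chi=V\nu+R+\dot\tau\langle u,j\tilde a\rangle/b$. Using (14), (15), (22) and $|\tilde a|\le2I$,

$$|\dot\chi-V\nu|\le c\,(E_k^2+\nu^2+|d|^2). \tag{23}$$

Moreover,

$$y=-k_{i,v}\tilde v_{fi}-k_{p,v}\tilde v_f-\operatorname{Im}(\tilde va^*+v_0\tilde a^*).$$

Since $\tau\ge\tau_0$, it follows that $|y+k_{i,v}\chi|\le c\tau E_k$.

Let $\Phi(\chi)=\int_0^\chi\operatorname{sat}_1(k_{i,v}r)\,dr$. This function is nonnegative and proper. Because $\operatorname{sat}_1(y)=\tau^2\nu/\rho$,

$$|\Phi'(\chi)|\le1,\qquad|\Phi'(\chi)+\tau^2\nu/\rho|\le c\tau E_k. \tag{24}$$

Hence

$$\Phi'(\chi)V\nu\le-\frac V\rho\tau^2\nu^2+c\tau|\nu|E_k\le-\frac V{2\rho}\tau^2\nu^2+cE_k^2 .$$

With (23), the function $W_4=\sum\Phi(\chi)$ satisfies, for some constant $c_1$,

$$\dot W_4\le c_1E^2+\sum\Big[c(\nu^2+|d|^2)-\frac V{2\rho}\tau^2\nu^2\Big]. \tag{25}$$

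**Step 4: the storage function.** For $\varepsilon,M>0$, let

$$W_0=W_1+MW_2+\varepsilon\big((c_1+2)W_3+W_4\big).$$

In (19), use

$$cE(\|\boldsymbol\xi\|+\|\boldsymbol\nu\|)\le\varepsilon E^2+\frac c\varepsilon\big(\|\boldsymbol\xi\|^2+\|\boldsymbol\nu\|^2\big).$$

Add (19), (20), (21) and (25) with the weights in $W_0$, taking $M=M(\varepsilon)$ large enough. The result is

$$\dot W_0\le\Big(\frac1{2\mu}+c_2\varepsilon\Big)\|\mathbf w\|^2-\Big(\frac\mu2-c_2\varepsilon\Big)\|\tilde{\mathbf v}\|^2-\varepsilon E^2-\|\boldsymbol\xi\|^2+\sum\Pi,$$

where

$$\Pi=\Big(\frac K{\tau^2}-\frac1{4b}\Big)|h|^2+\Big(K-\frac{\varepsilon V}{2\rho}\tau^2\Big)\nu^2+K|d|^2 .$$

The constant $K$ depends on $\varepsilon$, but $c_2$ does not. Since $\gamma>1/\mu$, we can fix $\varepsilon$ so that

$$\alpha:=\frac\mu2-c_2\varepsilon>0,\qquad\frac1{2\mu}+c_2\varepsilon\le\gamma^2\alpha .$$

Let $\Delta=|h|^2+|d|^2+\tau^2\nu^2$. Recall that $d=0$ for $\tau\ge\tau_2$. So there are $T\ge\max_k\tau_{2,k}$ and $\kappa\in(0,\min\{\varepsilon,1\}]$ such that

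$$\Pi+\kappa\Delta\le0\qquad\text{whenever }\tau\ge T .$$

For $\tau_0\le\tau<T$, the coefficients of $|h|^2$, $|d|^2$ and $\nu^2$ in $\Pi+\kappa\Delta$ are bounded. By (14), there is then a constant $K'>0$ such that

$$\Pi+\kappa\Delta\le K'\dot\tau\qquad\text{whenever }\tau<T .$$

Define

$$W=\frac1\alpha\Big(W_0+K'\sum\max\{T-\tau,0\}\Big).$$

This is a nonnegative, locally Lipschitz function of the state. It satisfies

$$\dot W\le\gamma^2\|\mathbf w\|^2-\|\tilde{\mathbf v}\|^2-\frac\kappa\alpha\Big(E^2+\|\boldsymbol\xi\|^2+\sum\Delta\Big). \tag{26}$$

Integration proves (b).

**Step 5: convergence of the voltage loop.** Let $\mathbf w\in\mathcal L_2$. By (26), $W$ is bounded, and $E$, $\boldsymbol\xi$, $h$, $d$ and $\tau\nu$ lie in $\mathcal L_2$. So $\dot\tau$ is integrable, and $\tau$ has a finite limit.

Now (24) gives $\Phi'(\chi)\in\mathcal L_2$. Since $W$ is bounded, so is $\chi$, and therefore $\chi\in\mathcal L_2$. It follows that $\tilde v_{fi}$ and $\eta$ lie in $\mathcal L_2$.

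The signals $\tilde a$, $\boldsymbol\xi$, $\tilde v_f$ and $\tilde v_{fi}$ lie in $\mathcal L_2$ together with their derivatives. They therefore tend to zero, and so does $\eta$.

**Step 6: convergence of the PLL.** Put $\phi=\delta-\arg v_0$. Then $v_q=-V\sin\phi+\varsigma$ with $|\varsigma|\le|\tilde v|$, so $\varsigma\in\mathcal L_2$. Define

$$m=\frac{\varpi}{\sqrt{1+\varpi^2}},\qquad U_0=1+V(1-\cos\phi)+\frac{\varpi^2}{2k_i},\qquad U_1=\frac{\varpi\sin\phi\cos\phi}{1+\varpi^2}.$$

Differentiating along (3),

$$\dot U_0=-k_pV^2\sin^2\phi+(k_pV\sin\phi+\varpi)\varsigma,$$

$$\dot U_1\ge m^2-2\sin^2\phi-|v_q|\big(k_p|m|+k_i|\sin\phi|\big)\ge\tfrac12m^2-c(\sin^2\phi+\varsigma^2).$$

Take $\varepsilon'\in(0,1]$ small, and let $U=U_0-\varepsilon'U_1$. Then $U\ge\frac34+\varpi^2/(2k_i)$. Using

$$|\varpi\varsigma|\le\frac{\varepsilon'}4m^2+\frac{(1+\varpi^2)\varsigma^2}{\varepsilon'},$$

we obtain, for some $\kappa_1,K_1>0$,

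$$\dot U\le-\kappa_1(\sin^2\phi+m^2)+K_1U\varsigma^2 .$$

By Gronwall's inequality, $U$ is bounded. Hence $\varpi$ is bounded, and $\sin\phi$ and $\varpi$ lie in $\mathcal L_2$. By (3), so do their derivatives. Both therefore tend to zero, and by continuity $\phi\to n\pi$ for an integer $n$. This proves (c).

**Step 7: the modulation.** If also $\mathbf w\to0$, then (18) gives $\mathbf v\to\mathbf v_0$. Every signal entering (5) and (13) now converges, so $i$ converges. Since $i-i_0=\tilde a+d\in\mathcal L_2$, its limit is $i_0$.

If $n$ is even, then $v_me^{-j\delta}a\to v_0^*i_0=p_{ref}-jq_0$, while $q_{ref}\to q_0$. So (13) tends to zero. This proves (d). ∎

### C. Proof of Theorem 2

Write $\mathsf G=\operatorname{diag}(G_k)$ and $\mathsf b=\operatorname{diag}(b_k)$. The function $\vartheta\mapsto\lambda_{\min}(L-\vartheta\mathsf b)$ is continuous. It is positive at $0$ and equals $\mu<1/\gamma$ at $1$. So for some $\vartheta\in(0,1)$ its value $\lambda$ lies in $(0,1/\gamma)$. Let $\mathbf z$ be a corresponding real unit eigenvector.

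For small $\epsilon>0$, set

$$r_k=\sqrt{V_k^2-\epsilon^2z_k^2},\qquad D_k=\frac{[(Y_R-\mathsf G)\mathbf z]_k}{r_k},\qquad b_k^\pm=\vartheta b_k\pm\epsilon D_k,$$

$$v_{0,k}^\pm=jr_k\pm\epsilon z_k,\qquad i_{0,k}^\pm=(G_k-jb_k^\pm)\,v_{0,k}^\pm,\qquad\mathbf v_{g0}^\pm=\mathbf v_0^\pm-Z\mathbf i_0^\pm .$$

Both points have voltage magnitudes $V_k$ and active powers $p_{ref,k}$. For small $\epsilon$, their reactive powers $b_k^\pm V_k^2$ lie in $(0,\bar q_k)$. The hypothesis on the ratings then gives $|i_{0,k}^\pm|<I_k$, so both points are admissible.

With $D=\operatorname{diag}(D_k)$,

$$Y\mathbf v_{g0}^\pm=\big(Y_R-\mathsf G-j(L-\vartheta\mathsf b)\pm j\epsilon D\big)\mathbf v_0^\pm .$$

Subtracting,

$$Y(\mathbf v_{g0}^+-\mathbf v_{g0}^-)=2\epsilon\big[(Y_R-\mathsf G)\mathbf z-D\mathbf r\big]-2j\epsilon\lambda\mathbf z=-2j\epsilon\lambda\mathbf z .$$

Suppose that one controller is $\gamma$-dissipative in both cases. Run it from any initial state with $\mathbf v_g\equiv\mathbf v_{g0}^-$.

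Relative to $\mathbf v_{g0}^-$, this run has $\mathbf w=0$. So (2) gives $\mathbf v-\mathbf v_0^-\in\mathcal L_2$. The time average of $\|\mathbf v-\mathbf v_0^+\|^2$ therefore tends to $\|\mathbf v_0^--\mathbf v_0^+\|^2=4\epsilon^2$.

Relative to $\mathbf v_{g0}^+$, the same run has the constant disturbance $\mathbf w=2j\epsilon\lambda\mathbf z$. Dividing (2) by $t$ and letting $t\to\infty$ gives $4\epsilon^2\le4\epsilon^2\gamma^2\lambda^2$. This contradicts $\gamma\lambda<1$. ∎

### D. Proof of Corollary 1

Take $T$ and $W$ from Step 4. Equality in (14) was used there only for $\tau<T$. Elsewhere it was enough that $\dot\tau$ lie between zero and the right-hand side of (14). Stopping at $\bar\tau\ge T$ therefore preserves (26). Each converter stops at most once, so solutions are obtained by concatenation.

Multiply all phasors by $e^{-j\theta}$, and replace $\delta$ by $\delta-\theta$. The equations are unchanged, except that $\dot{\mathbf x}$, $\dot a$ and $\dot\delta$ acquire the terms $-j\Omega\mathbf x$, $-j\Omega a$ and $-\Omega$. Their effects are as follows.

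- The function $W$ does not depend on $\delta$.
- The derivative $\dot{\boldsymbol\xi}$ acquires $-j\Omega\boldsymbol\xi$. This does not affect $\dot W_2$, because $P$ is Hermitian.
- The extra term in $\dot W_1$ is at most $c\bar\tau|\Omega|E$.
- The extra term in $\dot\chi$ has modulus at most $c\bar\tau|\Omega|$. By (24), the extra term in $\dot W_4$ is at most $c\bar\tau^2|\Omega|\sum(\tau|\nu|+E_k)$.

By Young's inequality, these terms are absorbed by the last term of (26), at the cost of $K_\Omega\Omega^2$. ∎

### E. Proof of Proposition 1

The characteristic polynomial of (4), (7) is

$$c_gs^3+(k_s+c_g\beta)s^2+\beta(k_s+k_{p,v})s+\beta k_{i,v}.$$

It is Hurwitz if $(k_s+c_g\beta)(k_s+k_{p,v})>c_gk_{i,v}$. This holds when $k_s\ge k_{i,v}/\beta$.

For the grid-connected converter, rotate the frame so that $v_0=V$, and linearize. Look for solutions proportional to $e^{st}$ with $s>0$ real, and write $v-v_0=\tilde v_D+j\tilde v_Q$. The PLL gives

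$$\delta=\frac{H(s)\tilde v_Q}{V},\qquad H(s)=\frac{V(k_ps+k_i)}{s^2+V(k_ps+k_i)}.$$

Equating the linearized converter and network currents gives a real $2\times2$ system for $(\tilde v_D,\tilde v_Q)$, whose entries are continuous in $s>0$. The gain $k_s$ appears only additively, in the $(1,1)$ entry. The $(2,2)$ entry is

$$g(s)=c_gs+\frac{r_g+l_gs}{(r_g+l_gs)^2+\omega_s^2l_g^2}-G\,H(s).$$

The determinant is thus $k_sg(s)+g_1(s)$, where $g_1$ does not depend on $k_s$.

By hypothesis $g(0)<0$, while $g(s)\to\infty$ as $s\to\infty$. Choose $0<s_1<s_2$ with $g(s_1)<0<g(s_2)$. For all large $k_s$, the determinant changes sign on $[s_1,s_2]$. The linearization therefore has a positive real eigenvalue, and the equilibrium is unstable. ∎

### F. Proof of Proposition 2

Let $r$ be the size of the initial errors. While every $\tau_k\le\tau_{1,k}$, the legacy system evolves on its own. Its errors are then $O(re^{-\lambda t})$ for some $\lambda>0$.

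Near the operating point, $h$ and $\nu$ are smooth in the errors and in $\tau\in[\tau_0,\tau_1]$, and they vanish when the errors do. Write $\tilde a=u(a_1+ja_2)$ with $a_1,a_2$ real, and set the legacy errors to zero. Linearizing $2bv-ja=(\Lambda-jG)\hat v$ with $|\hat v|=V$ gives $\hat v-v_0=-jua_1/\Lambda_0$. Also $y=Va_2$. Hence, to first order,

$$h=-u\Big(\frac{b}{\Lambda_0}\,a_1+j\,\frac{\rho bV^2}{\tau^2}\,a_2\Big).$$

It follows that, for some $\lambda'>0$,

$$\tfrac{d}{dt}|\tilde a|^2\le-\lambda'|\tilde a|^2+cr^2e^{-2\lambda t}$$

in a fixed neighborhood of the operating point, uniformly in $\tau\in[\tau_0,\tau_1]$.

For small $r$, the estimate $a$ stays in this neighborhood, and $\int|\tilde a|^2dt=O(r^2)$. The signals $h$, $\nu$ and $i-a$ are bounded linearly by the errors, so (14) gives $\tau-\tau_0=O(r^2)$. Thus $\tau$ never reaches $\tau_1$ when $r$ is small, and (13) is identically zero. ∎
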